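# The Time Complexity of Certified Unlearning for Regularization-Based Continual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In continual learning-unlearning (CLU) with a task-additive regularizer, deleting one task changes the regularizer of every later task. The existing Hessian-based method corrects this *regularizer mismatch* in time linear in the stream length $T$ when requests arrive in arbitrary order. We ask whether this cost is necessary. For diagonal Hessians and regularizers in dimension $d$, we compute the same correction to accuracy $\eta$ in worst-case time $O(d\log^5(T/\eta))$ per deletion, under any request order. For general matrices, we achieve time $d^{O(1)}\exp(O(\sqrt{\log(T/\eta)\log 2d}))$. We then prove a matching lower bound under the Orthogonal Vectors Hypothesis. For $(\log T)^2\le d\le T^{o(1)}$, maintaining $o(\log^2T/\log d)$ bits of the corrected model takes time $T^{o(1)}$ per deletion, whereas $\omega(\log^2T/\log d)$ bits require time $T^{1-o(1)}$. The lower bound applies to every unlearning algorithm, already on quadratic tasks of condition number 2. It holds for diagonal EWC at every strength, and for full Hessian regularization at every strength except one.

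## 1 Introduction

A learning system that runs for a long time must process both new tasks and requests to remove old ones. Certified unlearning requires the released model to be nearly indistinguishable from a model retrained without the removed data (Guo et al., 2019; Sekhari et al., 2021). Its purpose is to save the cost of retraining, so the growth of deletion time with the length of the stream is a basic question.

Hu et al. (2026) introduced certified CLU for $\ell_2$-regularized continual learning (CL). Anonymous (2027) extended it to regularization-based CL (Reg-CL) with history-dependent regularizers, including EWC (Kirkpatrick et al., 2017) and MAS (Aljundi et al., 2018). Their Hessian-based update costs time linear in the stream length per request (their Lemma 5.1). They obtain a smaller cost for forward-synchronous orders, where each request targets only tasks learned since the previous request. The obstacle is specific to history-dependent regularizers: a single deletion changes every later correction-propagation operator, so products of these operators cannot simply be cached.

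Other work does not resolve this obstacle. Learners that depend only on sums admit fast deletion (Cao & Yang, 2015), but Reg-CL depends on task order. Gunn (2026) sketches higher derivatives of a stable learner on a fixed dataset, with overhead $\tilde O(\eta^{-2})$ for error $\eta$. In our setting a late task moves the model by only $O(1/T)$, and at that accuracy this overhead exceeds $T$. Editing the past of a computation is the subject of retroactive data structures (Demaine et al., 2007). Chung et al. (2022) show that replay is conditionally near-optimal for certain purpose-built data types, but do not treat learning rules or approximation.

In this paper, we determine the accuracy at which deletion in Reg-CL becomes as slow as retraining. Our contributions are as follows.

- In Section 3, we show that Hessian unlearning is exactly a replay of Reg-CL on stored quadratic records.
- In Section 4, we maintain this replay under arbitrary requests. The worst-case time is polylogarithmic in $T/\eta$ for diagonal records and subpolynomial in $T/\eta$ in general.
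- In Section 5, we prove a conditional lower bound that matches the accuracy threshold of our algorithm, including its dependence on dimension. We then compare Reg-CL algorithms by deletion cost.

Our algorithms use local expansions on a tree, an idea from the fast multipole method (Greengard & Rokhlin, 1987). Our reduction uses the commutator construction of Ben-Or & Cleve (1992). Hardness at high precision was shown for static kernel problems by Backurs et al. (2017). The new difficulties here are that one deletion moves the expansion points of linearly many nodes, and that the reduction must be carried out by a fixed learning rule on well-conditioned tasks.

## 2 Problem Formulation for Fast CLU

### 2.1 Reg-CL and Hessian Unlearning

We use the framework of Anonymous (2027), with at most $T\ge2$ tasks and initial model $0$. On task $n$, the learner starts from $x_n\in\mathbb R^d$ with regularization matrix $A_n^0$. It returns a stationary point $y_n$ of

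$$L(w,D_n)+\tfrac12\|w-x_n\|^2_{A_n^0}.\tag{Reg-CL}$$

It then computes a symmetric Hessian estimate $H_n$ at $y_n$ and a symmetric importance matrix $F_n=F(y_n,D_n)$. The matrix $A_n^0$ is $\lambda I$, with $\lambda>0$, plus the importance matrices then in use. The difference $x_{n+1}-y_n$ is the unlearning correction applied at time $n$, if any.

Let $S=S_{\le t}$ be the set of tasks deleted by time $t$. Define

$$A_n=\lambda I+\sum_{i<n,\ i\notin S}F_i,\qquad \hat P_n=(A_n+H_n)^{-1}A_n,\qquad \hat G_n=(A_n+H_n)^{-1}(A_n^0-A_n)(y_n-x_n).$$

Let $\Pi_n$ be the product of $\hat P_j$ over retained $j\in(n,t]$, with later factors on the left. Hessian unlearning, equation (14) of Anonymous (2027), returns

$$y_t+\sum_{n\in S}\Pi_n(x_n-y_n)+\sum_{n\le t,\ n\notin S}\Pi_n\hat G_n-\sum_{n<t}\Pi_n(x_{n+1}-y_n).\tag{1}$$

### 2.2 Objectives and Guarantees

Let $w_t^{-S}$ be the model obtained by running Reg-CL on the retained tasks alone, and let $f$ be a randomized publishing mechanism.

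**Definition 2.1** (Hu et al., 2026). An algorithm is *$(\varepsilon,\delta)$-certified* if the following holds for every stream, request history and time $t$. Its published model $\tilde w_t$ satisfies $\Pr(\tilde w_t\in\mathcal O)\le e^\varepsilon\Pr(f(w_t^{-S})\in\mathcal O)+\delta$ for all measurable $\mathcal O$, and likewise with the two models exchanged.

For $\varepsilon,\delta\in(0,1)$, a data-independent bound $\gamma$ on the distance to $w_t^{-S}$ gives this guarantee when $f$ adds Gaussian noise of standard deviation $\gamma\sqrt{2\ln(1.25/\delta)}/\varepsilon$ to each coordinate (Dwork & Roth, 2014, Theorem A.1). We therefore study running time as a function of approximation error.

An *operation* appends one task or deletes one retained task, so a request $S_t$ consists of $|S_t|$ operations. We exclude the cost of learning a new task. The *record* of task $n$ is $(H_n,F_n,b_n)$, where

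$$b_n=H_ny_n+A_n^0(y_n-x_n)=H_ny_n-\nabla L(y_n,D_n).$$

**Assumption 2.2.** For constants $\alpha,K>0$, every record satisfies $\lambda I+H_n\succeq\alpha I$, $\ \alpha I\preceq F_n\preceq KI$, and $\|H_n\|+\|b_n\|\le K$.

This assumption allows indefinite Hessians. Proofs of the results below appear in the Appendix.

## 3 Preliminary Results for Hessian Unlearning

Define the *replay* of the retained records by $z_0=0$ and

$$z_n=z_{n-1}\quad(n\in S),\qquad (A_n+H_n)z_n=A_nz_{n-1}+b_n\quad(n\notin S).\tag{2}$$

**Lemma 3.1.** *Whatever corrections were applied earlier, (1) equals $z_t$. If the losses are quadratic, $H_n$ is their exact Hessian, and $F_n$ depends only on $D_n$, then $z_t=w_t^{-S}$.*

Thus we need to maintain $z_t$. Two regularizers allow standard solutions.

**Proposition 3.2.** *The replay can be maintained exactly with $O(d^3\log T)$ arithmetic operations per update if all $F_n=0$, and with $O(d^3)$ if all $F_n=H_n$.*

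The first case is $\ell_2$ regularization, which has no mismatch. In the second case, the recursion telescopes.

## 4 Fast Hessian Unlearning for CLU

We place the tasks at the leaves of a balanced binary tree. The retained tasks below a node $v$ act on the incoming model by an affine map, which we write as a $(d+1)\times(d+1)$ matrix $\Phi_v(A)$. It depends on earlier deletions only through the incoming regularizer $A$. If $v0$ and $v1$ are the left and right children and $F_{v0}$ is the sum of retained importance matrices below $v0$, then

$$\Phi_v(A)=\Phi_{v1}(A+F_{v0})\,\Phi_{v0}(A).\tag{3}$$

Both algorithms cache polynomial approximations of the *function* $\Phi_v$.

### 4.1 Diagonal Records

For diagonal records the coordinates decouple. Each node can then store expansions on a geometric grid covering all possible incoming regularizers, and an operation changes only one root-to-leaf path.

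**Theorem 4.1.** *Suppose $H_n$ and $F_n$ are diagonal with entries in $[0,K]$, and $\|b_n\|\le K$, where $K\ge\lambda$. For $\eta\in(0,1)$, a deterministic algorithm maintains every coordinate of $z_t$ within $\eta$. For any request order, each update takes*

$$O\!\left(d\log^5\frac{TK}{\lambda\eta}\right)$$

*arithmetic operations in the worst case.*

Assumption 2.2 is not needed here, so importance weights may vanish. The proof also gives Euclidean error at most $\eta$ at the same cost. Diagonal propagation is the version of (1) used in the experiments of Anonymous (2027).

### 4.2 General Records

A grid of matrices would be too large, so each node instead keeps one expansion. The *rank* of a retained task is its position among retained tasks. The regularizer at rank $m$ has size proportional to $m$, so an expansion there remains accurate for a number of deletions proportional to $m$. We refresh a task's ancestors whenever its rank meets a geometric sequence of checkpoints.

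**Theorem 4.2.** *Under Assumption 2.2, for $\eta\in(0,1)$, a deterministic algorithm maintains $\hat z_t$ with $\|\hat z_t-z_t\|\le\eta$. For any request order, each update takes*

$$d^{O(1)}\exp\!\Big(O\big(\sqrt{\log(T/\eta)\,\log 2d}\big)\Big)\tag{4}$$

*arithmetic operations in the worst case. Storage is at most $T$ times (4), and the constants depend only on $\alpha$ and $K$. The same bound holds for bit operations if the inputs are rationals with a common denominator and $\mathrm{poly}(d,\log(T/\eta))$ bits.*

**Corollary 4.3.** *Suppose $\|z_t-w_t^{-S}\|\le\gamma$ for a data-independent $\gamma$. Then either algorithm, with Gaussian noise calibrated to $\gamma+\eta$, is $(\varepsilon,\delta)$-certified. In the quadratic setting of Lemma 3.1, one may take $\gamma=0$.*

This follows from the triangle inequality and Section 2.2. For nonquadratic losses, one option is to leave the internal learner uncorrected and use $\hat z_t$ only for publishing. By Lemma 3.1, $z_t$ is then the Hessian update for the single request $S_{\le t}$ at time $t$. Any valid single-request bound can therefore serve as $\gamma$, regardless of the actual request order.

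## 5 Limits of Fast Unlearning for CLU

### 5.1 A Matching Lower Bound

**Hypothesis 5.1** (Orthogonal Vectors, OVH). For every $\zeta>0$ there is a constant $C_0$ such that no randomized $O(N^{2-\zeta})$-time word-RAM algorithm solves the following problem: given two sets of $N$ vectors in $\{0,1\}^{\lceil C_0\log N\rceil}$, decide whether some vector of the first is orthogonal to some vector of the second.

OVH follows from the randomized Strong Exponential Time Hypothesis (Williams, 2005).

We consider tasks $L(w,D_n)=\frac12w^\top H_nw-b_n^\top w$ with integer coefficients, $2I\preceq H_n\preceq4I$ and $\|b_n\|\le1$. Fix rational constants $\lambda,c>0$ and one of the rules

$$F_n=c\,\mathrm{diag}(H_n),\qquad\text{or}\qquad F_n=cH_n\ \text{ with }c\ne1.\tag{5}$$

The first is diagonal EWC for a Gaussian linear model, whose Fisher matrix is $H_n$. Both rules satisfy Assumption 2.2.

**Theorem 5.2.** *Assume OVH. For every $\zeta\in(0,1)$ and $P\ge1$ there is a constant $C$ such that the following holds for every efficiently computable $d=d(T)$ with $(\log T)^2\le d\le T^{\zeta/4}$. No randomized algorithm can*

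1. *preprocess any such stream of at most $T$ tasks in time $O(T^P)$,*
2. *then process any sequence of deletions in total time $O(T^{2-\zeta})$, and*
3. *after each deletion output a model that, with probability at least $2/3$, lies within $\eta=\exp(-C\log^2T/\log d)$ of the retrained model.*

*This holds even if the algorithm keeps all data and receives the whole deletion sequence at once after preprocessing.*

The theorem covers certified algorithms with any sufficiently accurate publishing mechanism. If $\Pr(\|f(w)-w\|>\eta)\le e^{-\varepsilon}(1/3-\delta)$ for all $w$, then Definition 2.1 implies condition 3.

Every task deleted in the reduction leaves the model at $0$ when it is learned. Its deletion matters only through the regularizer, so the hardness is due entirely to regularizer mismatch. Combining Theorems 4.2 and 5.2 gives the threshold.

**Corollary 5.3.** *Consider these tasks and rules with $(\log T)^2\le d\le T^{o(1)}$.*

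- *If $\log(1/\eta)=o(\log^2T/\log d)$, accuracy $\eta$ is achievable in worst-case time $T^{o(1)}$ per operation.*
- *If $\log(1/\eta)=\omega(\log^2T/\log d)$, then under OVH no algorithm achieves amortized time $O(T^{1-\zeta})$ for any fixed $\zeta>0$.*

Taking $d$ to be a small power of $T$ in Theorem 5.2 gives a statement about polynomial accuracy. For all $B,\zeta>0$ there is a $C$ such that, under OVH, accuracy $T^{-C}$ cannot be maintained in time $d^BT^{1-\zeta}$ in all dimensions.

### 5.2 Reg-CL Algorithm Choice under a Time Budget

| Regularizer | Hessian used | Cost per operation |
|---|---|---|
| $\ell_2$ | full | $O(d^3\log T)$, exact |
| $F=H$ | full | $O(d^3)$, exact |
| nonnegative diagonal | nonnegative diagonal | $O(d\log^5(T/\eta))$ |
| either rule in (5) | full | $T^{o(1)}$ below the threshold, $T^{1-o(1)}$ above it (OVH) |

Among the full Hessian regularizers $F=cH$ with $c>0$, only $c=1$ escapes the lower bound. A diagonal regularizer alone does not escape it, because the task Hessians still couple the coordinates. Replacing those Hessians by their diagonals makes the correction cheap, but introduces an error $\gamma$ in Corollary 4.3 even for quadratic tasks.

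## 6 Conclusion

Regularizer mismatch can be corrected under arbitrary request orders without revisiting the stream, up to an accuracy threshold of order $\log^2T/\log d$ bits. Beyond that threshold, deletion is conditionally as slow as retraining, up to a factor $T^{o(1)}$. These results are asymptotic, and we have not evaluated the algorithms experimentally. They use more storage than (1), and they do not reduce its approximation error on nonquadratic losses.

## References

R. Aljundi, F. Babiloni, M. Elhoseiny, M. Rohrbach, and T. Tuytelaars. Memory aware synapses: Learning what (not) to forget. *ECCV*, 2018.

Anonymous. Theory of certified unlearning for a family of regularization-based continual learning. Submission to *ICLR*, 2027.

A. Backurs, P. Indyk, and L. Schmidt. On the fine-grained complexity of empirical risk minimization: Kernel methods and neural networks. *NeurIPS*, 2017.

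M. Ben-Or and R. Cleve. Computing algebraic formulas using a constant number of registers. *SIAM Journal on Computing*, 1992.

Y. Cao and J. Yang. Towards making systems forget with machine unlearning. *IEEE S&P*, 2015.

L. Chung, E. D. Demaine, D. Hendrickson, and J. Lynch. Lower bounds on retroactive data structures. *ISAAC*, 2022.

E. D. Demaine, J. Iacono, and S. Langerman. Retroactive data structures. *ACM Transactions on Algorithms*, 2007.

C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 2014.

L. Greengard and V. Rokhlin. A fast algorithm for particle simulations. *Journal of Computational Physics*, 1987.

S. Gunn. How to sketch a learning algorithm. arXiv:2604.07328, 2026.

C. Guo, T. Goldstein, A. Hannun, and L. van der Maaten. Certified data removal from machine learning models. arXiv:1911.03030, 2019.

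Y. Hu, L. Duan, and Q. Zhang. The forgetting-retention dilemma: Certified unlearning theory in continual learning. *ICML*, 2026.

J. Kirkpatrick et al. Overcoming catastrophic forgetting in neural networks. *PNAS*, 2017.

A. Sekhari, J. Acharya, G. Kamath, and A. T. Suresh. Remember what you want to forget: Algorithms for machine unlearning. *NeurIPS*, 2021.

R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science*, 2005.

## A Proofs for the Preliminary Results

*Proof of Lemma 3.1.* Set $y_0=x_1=0$. For deleted $n$,

$$z_n-y_n=(z_{n-1}-x_n)+(x_n-y_n).$$

For retained $n$, substituting the definition of $b_n$ into (2) gives

$$z_n-y_n=\hat P_n(z_{n-1}-x_n)+\hat G_n.$$

In both cases, $z_{n-1}-x_n=(z_{n-1}-y_{n-1})-(x_n-y_{n-1})$. Unrolling these recursions gives (1).

If $L(w,D_n)=\frac12w^\top H_nw-b^\top w$, then $b_n=H_ny_n-\nabla L(y_n,D_n)=b$. When $F_n$ depends only on $D_n$, (2) is therefore the stationarity condition of retraining. □

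*Proof of Proposition 3.2.* If all $F_n=0$, store $\Phi_v(\lambda I)$ at each node and recompute the ancestors of the changed leaf by (3). If all $F_n=H_n$, then (2) reads $A_{n+1}z_n=A_nz_{n-1}+b_n$. Hence $z_t=(\lambda I+\sum H_n)^{-1}\sum b_n$, with both sums over retained tasks. Maintain the two sums and solve the system. □

## B Analysis of the Fast Algorithms

### B.1 Notation and Power Series

The tree has height $h=\lceil\log_2T\rceil$, and $j(v)\in[0,h]$ is the depth of $v$. A node is *empty* if it contains no retained task. Empty nodes represent $\Phi_v=I$ exactly and need no storage. A retained leaf has

$$\Phi_n(A)=I+\begin{pmatrix}-(A+H_n)^{-1}H_n&(A+H_n)^{-1}b_n\\0&0\end{pmatrix}.\tag{6}$$

For a power series $Q(X)=\sum_\nu Q_\nu X^\nu$ in the $d^2$ entries of $X$, with matrix coefficients, define

$$\|Q\|_r=\sum_\nu\|Q_\nu\|r^{|\nu|},$$

using the spectral norm. Let $[Q]_p$ denote truncation to total degree $p$. Termwise expansion gives, for $r\le R$ and any constant matrix $Y$,

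$$\begin{aligned}\|QQ'\|_r&\le\|Q\|_r\|Q'\|_r,&\|Q(\cdot+Y)\|_r&\le\|Q\|_{r+\|Y\|},\\ \|[Q]_p\|_r&\le\|Q\|_r,&\|Q-[Q]_p\|_r&\le(r/R)^{p+1}\|Q\|_R.\end{aligned}\tag{7}$$

### B.2 Proof of Theorem 4.1

Multiply all $b_n$, and hence $z_t$, by $\lambda/(2KT)$. We first treat one coordinate.

**Analytic bounds.** If $\operatorname{Re}A\ge\lambda/2$, then $|A/(A+H_n)|\le1$ and $|b_n/(A+H_n)|\le1/T$. Adding $F_n\ge0$ preserves this half-plane. Thus the slope and offset of $\Phi_v(A)$ have modulus at most 1 there, and $\|\Phi_v(A)\|\le2$.

For real $a\ge\lambda$, Cauchy's estimate on the disc of radius $a/2$ bounds the $i$-th coefficient of $\Phi_v(a+\cdot)$ by $2(2/a)^i$. At radius at most $a/4$, this series therefore has norm at most 4, and its tail beyond degree $p$ has norm at most $2^{1-p}$.

**Algorithm.** Let $\rho=1/(4(h+1))$ and use the grid $\{\lambda(1+\rho)^i:i\ge0\}$. Node $v$ stores $F_v$ and a polynomial $Q_{v,a}$ for each grid point $a\le\lambda+j(v)KT$. At a leaf, $Q_{v,a}=[\Phi_v(a+\cdot)]_p$. At an internal node, let $a'$ be the largest grid point not exceeding $a+F_{v0}$, and set

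$$Q_{v,a}=\big[Q_{v1,a'}(\cdot+a+F_{v0}-a')\,Q_{v0,a}\big]_p .$$

The point $a'$ is stored at $v1$ because $F_{v0}\le KT$. After an operation, recompute the changed leaf and its ancestors, and output the offset of $Q_{\mathrm{root},\lambda}(0)$.

**Error.** Put $\chi_i=10^i2^{1-p}$, and take $p$ large enough that $\chi_h\le1$. We claim that at height $i$,

$$\|Q_{v,a}-\Phi_v(a+\cdot)\|_{(j(v)+1)\rho a}\le\chi_i.$$

This holds at leaves. At an internal node, $a\le a'$ and $0\le a+F_{v0}-a'\le\rho a'$. The parent's radius plus the shift is therefore at most the child's radius. By (3) and (7), the parent's error is at most $8\chi_i+\chi_i^2+2^{1-p}\le\chi_{i+1}$, which proves the claim. After undoing the scaling, the coordinate error is at most $2KT\chi_h/\lambda$.

For the Euclidean bound, fix the $H_n$ and $F_n$. The error in coordinate $u$ is a linear function of the original values $(b_n(u))_n$. The bound just proved holds whenever $|b_n(u)|\le K$, so every coefficient of this function has modulus at most $2T\chi_h/\lambda$. The Euclidean error is thus at most

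$$(2T\chi_h/\lambda)\sum_n\|b_n\|\le2KT^2\chi_h/\lambda.$$

This is at most $\eta$ for some $p=O(\Lambda_0)$, where $\Lambda_0=\log(TK/(\lambda\eta))$.

**Cost.** In each coordinate we update $O(h)$ nodes, each with $O(h\Lambda_0)$ grid points, at cost $O(p^2)$ per point. The total is $O(d\Lambda_0^5)$. □

### B.3 Proof of Theorem 4.2

Let $m_n$ be the current rank of retained task $n$. For a nonempty node $v$, let $m_v$ and $A_v$ be the current rank and regularizer of its first retained task. Define

$$R_v=\frac{\alpha m_v}{2d^2},\qquad B_v=\prod_{n\text{ retained below }v}\Big(1+\frac{2K}{\alpha m_n}\Big)\le \bar B:=(eT)^{2K/\alpha}.$$

Note that $B_v=B_{v0}B_{v1}$, with value 1 at empty nodes.

**Lemma B.1.** $\|\Phi_v(A_v+\cdot)\|_{R_v}\le B_v$.

*Proof.* Assumption 2.2 gives $A_n+H_n\succeq\alpha m_nI$. For retained $n$ below $v$, the series $X$ has norm $d^2R_v\le\alpha m_n/2$. The Neumann series therefore gives $\|(A_n+H_n+X)^{-1}\|_{R_v}\le2/(\alpha m_n)$. Apply (6) and multiply over $n$. □

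**Algorithm.** Fix a degree $p\ge1$. Let $\tau<1$ be the largest power of two with $2\cdot4^h\bar B\tau^{p+1}\le\eta$, and set

$$\rho=\frac{\alpha\tau}{2d^2K(h+1)}.$$

The *checkpoints* are $\theta_1=1$ and $\theta_{i+1}=\lfloor(1+\rho)\theta_i\rfloor+1$.

Each node stores its number of retained tasks, the sum $F_v$, a center $C_v$ and a polynomial $Q_v$. To *refresh* a nonempty node, set $C_v=A_v$ and

$$Q_v=\begin{cases}[\Phi_v(A_v+\cdot)]_p&\text{at a leaf},\\ \big[Q_{v1}(\cdot+A_{v1}-C_{v1})\,Q_{v0}(\cdot+A_{v0}-C_{v0})\big]_p&\text{otherwise},\end{cases}$$

where an empty child contributes $I$. An operation proceeds as follows.

1. Update the counts and sums above the changed leaf.
2. Mark that leaf, every retained leaf whose current rank is a checkpoint, and all their ancestors.
3. Refresh the marked nodes from the bottom up.
4. Output the offset of $Q_{\mathrm{root}}(0)$.

The counts locate leaves of a given rank. The sums give $A_v$ for marked nodes and their children during the descent from the root.

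**Lemma B.2.** *After each operation, every nonempty node satisfies $\|A_v-C_v\|\le K\rho m_v$.*

*Proof.* No leaf below $v$ has changed since its last refresh. Let $m^0$ be the value of $m_v$ at that refresh. Exactly $m^0-m_v$ earlier tasks have since been deleted, so $\|A_v-C_v\|\le K(m^0-m_v)$.

Suppose $m^0>m_v$. The rank has taken each value in $[m_v,m^0-1]$, and none triggered a refresh. Hence $\theta_i<m_v<m^0\le\theta_{i+1}$ for some $i$, and

$$m^0-m_v\le\theta_{i+1}-\theta_i-1\le\rho\theta_i\le\rho m_v.\qquad\square$$

**Lemma B.3.** *Let $r_v=(j(v)+1)K\rho m_v$ and $\chi_i=2\cdot4^i\tau^{p+1}$. Every nonempty node of height $i$ satisfies*

$$\|Q_v-\Phi_v(C_v+\cdot)\|_{r_v}\le\chi_iB_v.$$

*This remains true if each refresh adds a rounding error of norm at most $\tau^{p+1}$ at radius $r_v$.*

*Proof.* Between refreshes, both series are unchanged, $r_v$ cannot increase, and $B_v$ cannot decrease. It therefore suffices to check a refresh.

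Since $r_v\le\tau R_v$, Lemma B.1 and (7) bound the tail of $\Phi_v(A_v+\cdot)$ by $\tau^{p+1}B_v$. This handles leaves.

Let $u$ be a nonempty child of $v$, of height $i$. Its state for this operation is already final, and $m_u\ge m_v$. Lemma B.2 gives $r_v+\|A_u-C_u\|\le r_u$. By induction and (7), the shifted polynomial of $u$ is within $\chi_iB_u$ of $\Phi_u(A_u+\cdot)$ at radius $r_v$. The latter series has norm at most $B_u$, since $r_v\le R_u$.

Multiplication, truncation and rounding give total error at most

$$(2\chi_i+\chi_i^2+2\tau^{p+1})B_v\le4\chi_iB_v,$$

where we used $\chi_i\le1$. □

The root is refreshed at every operation and has center $\lambda I$. Its output error is therefore at most $\chi_h\bar B\le\eta$.

**Cost.** Let $\Lambda=\log(T/\eta)$. There are $O(h/\rho)$ checkpoints up to $T$, so $O(d^2h^3/\tau)$ nodes are marked. Each polynomial has $n_p=\binom{d^2+p}{p}\le(d^2+1)^p$ monomials. A leaf expansion, shift or truncated product takes $d^{O(1)}n_p^2$ operations. Since $1/\tau=\exp(O(1+\Lambda/p))$, an update costs

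$$d^{O(1)}h^3\exp\big(O(p\log2d+\Lambda/p)\big).$$

Choosing $p=\lceil\sqrt{\Lambda/\log2d}\,\rceil$ gives (4). The storage bound follows because there are $O(T)$ nodes.

For bit complexity, note that $K\rho\le r_v\le\alpha T$ and $\|Q_v\|_{r_v}\le2\bar B$. Hence $\mathrm{poly}(d,\Lambda)$ bits per coefficient suffice for the rounding allowed in Lemma B.3. Exact rational arithmetic within one refresh then uses numbers of length $\mathrm{poly}(d,\Lambda)$. This overhead is absorbed in (4). □

## C Lower-Bound Analysis

Set $c'=0$ for the diagonal rule and $c'=c$ for the full rule in (5), and put $\omega=1-c'$. Then $0<|\omega|\le1+c$. Let $e_u$ denote a coordinate vector, and let $E_{vu}=e_ve_u^\top$. In Sections C.1 and C.2, vector norms are $\ell_\infty$ norms, matrix norms are the induced norms, and implied constants depend only on the rule.

### C.1 Encoding Vectors as Tasks

Use $k\ge1$ layers of coordinates $V_1,\dots,V_k$, each indexed by $\{0,1\}^g$, and a last layer $V_{k+1}=\{*\}$. Any further coordinates remain zero and are omitted. A vector in $\{0,1\}^{kg}$, split into $k$ blocks, specifies a path $v_1,\dots,v_k,v_{k+1}=*$.

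For $\sigma=\pm1$, define two kinds of task.

- The *injection* $W_1^\sigma$ has $H=3I$ and $b=\sigma e_{v_1}$.
- The *edge task* $\mathsf E_\ell^\sigma$ has $H=3I-\sigma(E_{v_{\ell+1}v_\ell}+E_{v_\ell v_{\ell+1}})$ and $b=0$.

Define task sequences, in chronological order, by

$$W_{\ell+1}^\sigma=\big(W_\ell^\sigma,\ \mathsf E_\ell^+,\ W_\ell^{-\sigma},\ \mathsf E_\ell^-\big).\tag{8}$$

The *gadget* of the vector is $W_{k+1}^+$, which has length $G=3\cdot2^k-2$. Concatenate the gadgets of $n$ vectors, with paths $(v_{i\ell})_\ell$, to obtain $J=nG$ tasks.

**Lemma C.1.** *There is a constant $C_1$ with the following property. Let $a\ge C_1^kn$, $s=a/(2(1+c))$ and $a_i=a+3c(i-1)G$. Replay these $J$ tasks from model $0$ and regularizer $aI+X$, where $X$ is complex diagonal, $\|X\|\le a/4$ and $X_{**}=0$. Then the replay is well defined, $a+3cJ\le2a$, and*

$$\Psi(X):=s^k(a+3cJ)\,z_J(*)=\sum_{i=1}^n\psi_i\prod_{\ell=1}^k\frac{\omega s}{a_i+X_{v_{i\ell}v_{i\ell}}}+O\!\left(\frac{216^kn}{a}\right),\tag{9}$$

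*where the numbers $\psi_i\in[1/2,2]$ do not depend on $X$.*

*Proof.* Choose $C_1$ large enough that $216^kn/a$ is below any constant required in the argument. In particular, $3cJ\le a$.

**Change of variables.** Let $\Gamma$ be diagonal, with entry $s^{\ell-1}$ on layer $\ell$. Write $\widetilde M=s^{-1}\Gamma M\Gamma^{-1}$ and $\xi_j=\Gamma A_{j+1}z_j$. Since $A_{j+1}=A_j+F_j$ and $\Gamma b_j=b_j$, recursion (2) becomes

$$\xi_j=(I-U_j)^{-1}(\xi_{j-1}+b_j),\qquad U_j=(\widetilde F_j-\widetilde H_j)\,\widetilde A_{j+1}^{-1}.\tag{10}$$

We verify the existence of both inverses below.

Call edge $\ell$ *open* after $\mathsf E_\ell^+$ and until the matching $\mathsf E_\ell^-$ has been processed. Let $Y_j$ be the sum of $E_{v_{\ell+1}v_\ell}$ over the edges open after step $j$. These edges lie on one path, so $\|Y_j\|,\|Y_j^\top\|\le1$. With $R_j=s((a+3cj)I+X)^{-1}$, we have

$$\widetilde A_{j+1}=R_j^{-1}-c'Y_j-c's^{-2}Y_j^\top,\qquad\|R_j\|\le\frac1{1+c}.$$

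The series $\sum_{m\ge0}(c'R_jY_j)^mR_j$ has norm at most 1 and inverts the first two terms. Consequently,

$$\widetilde A_{j+1}^{-1}=\sum_{m\ge0}(c'R_jY_j)^mR_j+O(a^{-2}).\tag{11}$$

**One task.** For an injection, $\widetilde F_j-\widetilde H_j=3(c-1)I/s$, so $U_j=O(1/a)$. For $\mathsf E_\ell^\sigma$, with $u=v_\ell$ and $v=v_{\ell+1}$,

$$\widetilde F_j-\widetilde H_j=\frac{3(c-1)}sI+\omega\sigma\big(E_{vu}+s^{-2}E_{uv}\big).$$

By (8), no edge into $u$ is open at this step. Row $u$ of the series in (11) is therefore $(R_j)_{uu}e_u^\top$. Inside gadget $i$, we have $(R_j)_{uu}=r_i(u)+O(G/a)$, where $r_i(u)=s/(a_i+X_{uu})$ satisfies $|\omega r_i(u)|\le1$. Since $E_{vu}^2=0$,

$$(I-U_j)^{-1}=I+\sigma\omega r_i(u)E_{vu}+O(G/a).\tag{12}$$

We also need a sharper estimate for column $*$. Since $Y_je_*=0$, (11) gives $U_je_*=\kappa_je_*+O(a^{-2})$ for either kind of task, where $\kappa_j=3(c-1)/(a+3cj)$. Hence

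$$(I-U_j)^{-1}e_*=(1-\kappa_j)^{-1}e_*+O(a^{-2}).\tag{13}$$

The scalars $(1-\kappa_j)^{-1}$ are real and independent of $X$. Their product over any interval lies in $[1/2,2]$ because $J/a$ is small.

**One gadget.** First omit the error terms. We claim that $W_\ell^\sigma$ then acts as translation by $\sigma\pi_\ell e_{v_\ell}$, where $\pi_\ell=\prod_{m<\ell}\omega r_i(v_m)$. This is clear for $\ell=1$. In (8), the two translations of coordinate $v_\ell$ cancel, while coordinate $v_{\ell+1}$ gains

$$\omega r_i(v_\ell)\big(\xi(v_\ell)+\sigma\pi_\ell\big)-\omega r_i(v_\ell)\,\xi(v_\ell)=\sigma\pi_{\ell+1}.$$

This proves the claim.

Now restore the errors and represent affine maps by augmented matrices. Each of the four ideal factors in (8) has norm at most 2. If each true factor is within $\mu\le1$ of its ideal factor, the products differ by at most $4\cdot3^3\mu=108\mu$. The same telescoping bound applies to the error in (13). By induction on $\ell$, gadget $i$ acts as $\xi\mapsto M_i\xi+q_i$, where

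$$M_i=I+O(216^k/a),\qquad q_i=\pi^{(i)}e_*+O(216^k/a),\qquad M_ie_*=\varphi_ie_*+O(108^k/a^2).$$

Here $\pi^{(i)}$ is the $i$-th product in (9), with $|\pi^{(i)}|\le1$, and $\varphi_i$ is the product of the scalars in (13) over the gadget.

**All gadgets.** Every product of consecutive $M_i$ has norm at most 2. With $\psi_i=\prod_{m>i}\varphi_m$, telescoping gives

$$M_n\cdots M_{i+1}e_*=\psi_ie_*+O(108^kn/a^2)=\psi_ie_*+O(1/a).$$

Substituting into $\xi_J=\sum_iM_n\cdots M_{i+1}q_i$ shows that $\xi_J(*)$ equals the right side of (9). All edges are closed at the end, so $A_{J+1}$ is diagonal and $\xi_J(*)=\Psi(X)$. □

### C.2 Detecting an Orthogonal Vector

Fix a query vector in $\{0,1\}^{kg}$. Call $u\in V_\ell$ *compatible* if its label is orthogonal to block $\ell$ of the query. For $x\in\mathbb C^k$, define a diagonal matrix $X(x)$ with entry $x_\ell$ at compatible coordinates of $V_\ell$, entry $c$ at incompatible coordinates, and entry $0$ at $*$.

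**Lemma C.2.** *Let $\beta=c|\omega|/(4(1+c))$. For a sufficiently large constant $C_1$ and $a\ge C_1^kn$, suppose $z_J(*)$ is known within*

$$\eta\le\frac{\beta^k}{32\,a^{2k+1}}\tag{14}$$

*at each of the $2^k$ matrices $X(c\sigma)$, $\sigma\in\{\pm1\}^k$. Then one signed sum of these values determines whether the query is orthogonal to an encoded vector.*

*Proof.* For a function $\phi$ of $x$, define $\Delta\phi=\sum_\sigma(\prod_\ell\sigma_\ell)\phi(c\sigma)$. We apply $\Delta$ to (9) with $X=X(x)$.

If vector $i$ is not orthogonal to the query, then $\pi^{(i)}$ is independent of some $x_\ell$, so $\Delta\pi^{(i)}=0$. Otherwise,

$$\Delta\pi^{(i)}=\left(\frac{-2c\,\omega s}{a_i^2-c^2}\right)^k.$$

These nonzero terms share one sign. Each has modulus at least $\vartheta:=(\beta/a)^k$, since $c<a_i\le2a$. The main term of $\Delta\Psi$ is therefore zero if there is no orthogonal vector, and has modulus at least $\vartheta/2$ otherwise.

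The remainder $\mathcal R(x)$ in (9) is holomorphic for $\|x\|<a/4$. We may assume $c<a/8$. The difference $\Delta\mathcal R$ is the integral of $\partial_1\cdots\partial_k\mathcal R$ over $[-c,c]^k$. Cauchy's estimate on polydiscs of radius $a/8$ gives

$$|\Delta\mathcal R|\le(2c)^k(8/a)^k\,O(216^kn/a)\le\vartheta/8$$

when $C_1$ is large enough.

Finally, the errors in the observed values contribute at most $2^ks^k(2a)\eta\le2a^{k+1}\eta\le\vartheta/16$. Comparing the computed $|\Delta\Psi|$ with $\vartheta/4$ decides the question. □

### C.3 Proof of Theorem 5.2

Choose $C_0$ from OVH for the saving $\zeta/(5P)$. Given an instance with two sets of $N$ vectors, set

$$T=\lfloor N^{1/(2P)}\rfloor,\quad g=\lfloor\tfrac14\log_2d\rfloor,\quad k=\big\lceil\lceil C_0\log N\rceil/g\big\rceil,\quad m=k2^g,\quad n=\lfloor T^{1-\zeta/4}\rfloor,$$

and pad the vectors with zeros to length $kg$. Then $k=O(\log T/\log d)$, so $C'^k=T^{o(1)}$ for every constant $C'$. Since $d\ge(\log T)^2$, we also have $m=O(d^{3/4})$, and thus $m+1\le d$ for large $N$.

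Choose the constant $C$ so that $\exp(-C\log^2T/\log d)\le T^{-4k}$. Suppose an algorithm satisfying conditions 1–3 exists.

**The stream.** Split the first set into groups of at most $n$ vectors, and build one stream per group. Let $q=\lfloor T/(8m)\rfloor$. For each of the $m$ coordinates $u\in V_1\cup\dots\cup V_k$ and each sign, begin with $2q$ copies of the *switch task*

$$H=3I\pm E_{uu},\qquad b=0.$$

Then append the gadgets of the group. The stream has at most $4qm+nG\le T$ tasks, and all its Hessians have spectrum in $[2,4]$. Whichever switches are deleted, the retrained model is $0$ when the gadgets begin.

**One round of deletions.** Under both rules, a switch has $F=3cI\pm cE_{uu}$. Initially the two signs are balanced at every coordinate, so the regularizer entering the gadgets is scalar.

Given a query and $\sigma\in\{\pm1\}^k$, delete one switch at each coordinate. Delete a negative switch where $X(c\sigma)$ has entry $c$, and a positive switch where it has entry $-c$. The entering regularizer is now exactly

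$$aI+X(c\sigma),\qquad a=\lambda+3c\cdot\#\{\text{retained switches}\}.$$

Read coordinate $*$ of the algorithm's output. Then delete one switch of the opposite sign at each coordinate, which restores the balance.

One deletion sequence supports $q$ rounds while retaining at least half of the switches. Thus $a=\Theta(T)$ throughout, and $a$ depends only on the round number. For large $N$, we have $a\ge C_1^kn$, and $\eta\le T^{-4k}$ implies (14).

**The reduction.** Preprocess each stream, and split the second set into batches of at most $q$ queries. For each stream, batch and $\sigma$, run the corresponding deletion sequence, with one round per query in a fixed order. Then undo the memory writes to restore the preprocessed state.

Repeat the whole procedure independently $O(\log N)$ times and take the median of each reading. With high probability, all medians are within $\eta$ of the retrained values. Lemmas 3.1 and C.2 then decide, for every query and every group, whether an orthogonal pair exists.

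There are $O(N/n)$ groups, $O(Nd/T)$ batches and $2^k=N^{o(1)}$ sign patterns. The signed sums need only polylogarithmically many bits. The total time is therefore

$$N^{o(1)}\,\frac Nn\Big(T^P+\frac{Nd}{T}\,T^{2-\zeta}\Big)\le N^{o(1)}\big(N^{3/2}+N^2T^{-\zeta/2}\big)=N^{2-\zeta/(4P)+o(1)}.$$

This contradicts the choice of $C_0$. □
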